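# Perfect Universality and Invariance of Zero-Error Kolmogorov Complexity for Quantum Turing Machines with Algebraic Amplitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a single quantum Turing machine (QTM) that reproduces, without any error, the outputs of every QTM whose transition amplitudes are algebraic numbers. It halts, in the strict sense of Bernstein and Vazirani, precisely when the simulated machine does. Its input is only a constant number of qubits longer than the original input. Up to a computable, exponentially small perturbation, it consists of a classical description of the machine followed by the padded original input. The universal QTMs of Bernstein and Vazirani and of Müller allow all efficiently computable amplitudes, but only approximate the output.

As a consequence, the perfect-fidelity quantum Kolmogorov complexity of Berthiaume, van Dam and Laplante is invariant for algebraic machines. We also prove the converse. Let $F$ be a field of efficiently computable numbers that is closed under conjugation. Under strict halting, the QTMs with amplitudes in $F$ satisfy an invariance theorem at zero error, or at any one fixed error below 1, if and only if $F$ is algebraic.

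The construction rests on an arithmetic compression lemma for rational subspaces. The converse is proved by reducing a quantum computation modulo a prime.

## I. Introduction

Turing's universal machine makes no errors. Given a description of another machine and an input, it halts exactly when that machine halts, and it prints the same output.

The known universal machines in Deutsch's quantum model [1] achieve less. The QTM of Bernstein and Vazirani [2] simulates a prescribed number of steps to a prescribed accuracy. Müller [3] removed the first prescription: his *strongly universal* QTM needs no time bound, halts with certainty, and lengthens inputs only by a constant. Its output is still an approximation.

In this paper we determine for which fields of amplitudes the accuracy parameter can be removed as well.

### A. Quantum Turing Machines and their Amplitudes

We use the halting condition of [2], [3]. A QTM halts at time $t$ if its control is exactly in the final state at time $t$, and exactly orthogonal to that state before.

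A QTM has finitely many transition amplitudes, and every coefficient it creates from a classical input lies in the ring they generate. For example, a machine built from Hadamard, $T$ and CNOT gates never turns a classical input into
$$|\varphi\rangle=\tfrac35|0\rangle+\tfrac45|1\rangle .$$
This seems to exclude exact universality, even for rational machines. The simulated machine may print a huge number of copies of $|\varphi\rangle$, while the universal machine receives only constantly many additional qubits.

However, the state of those qubits may depend on the whole computation. We will see that for every $N$ there is a state of *two* qubits from which these gates, with ancillas in state $|0\rangle$, produce $|\varphi\rangle^{\otimes N}$ exactly. Both the state and the circuit depend on the target, so there is no conflict with the no-cloning theorem.

### B. Earlier Notions of Exact Simulation

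For bounded-error computation, a few rational amplitudes suffice [5]. Exact simulation is more rigid. A gate array with a finite program register, kept separate from the data, implements only finitely many unitaries exactly [6]. Nishimura and Ozawa [7] simulate QTMs exactly by circuits, with a gate set that depends on the machine. For certain fixed gate sets, the exactly implementable unitaries are those with entries in a particular ring [8], [9].

The closest earlier technique is that of *catalytic embeddings*, due to Amy et al. [10]. There, a fixed auxiliary state allows one gate set to simulate another exactly, for suitable rings in totally real or CM fields. We share with that work the idea of paying for a field extension with a constant factor in dimension. Proposition IV.2 shows that a fixed auxiliary state cannot give our result, even for rational amplitudes.

### C. Zero-Error Complexity and its Invariance Problem

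For $\delta\ge0$, let $QC^\delta_M(\rho)$ be the length of the shortest quantum input on which $M$ halts with an output within trace distance $\delta$ of $\rho$. The direct analogue of classical Kolmogorov complexity is $QC^0_M$.

Berthiaume, van Dam and Laplante [4, Sec. 4.2] call this the perfect-fidelity, or ideal, complexity. They set it aside because no invariance theorem was known for it, and they raise a similar concern about every fixed error. They also ask which restriction on the amplitudes would be a reasonable choice for exact simulation [4, Sec. 2.1].

For fixed error, Müller's universal machine $U$ satisfies
$$QC^\Delta_U(\rho)\le QC^\delta_M(\rho)+c_{M,\delta,\Delta}\qquad(\delta<\Delta).\tag{1}$$
Thus every change of machine costs accuracy. Invariance has also been stated for machines that all share one gate set [11], [12], where the question does not arise. We settle the question of [4] in the machine model of [3].

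### D. Main Theorems

Let $\mathcal H_n$ be the space of $n$ qubits, and let $\mathcal H_{\le n}=\bigoplus_{k\le n}\mathcal H_k$. The padding isometry $J_n:\mathcal H_{\le n}\to\mathcal H_{n+1}$ maps $|x\rangle$ to $|x10^{n-\ell(x)}\rangle$, where $\ell$ denotes length.

We call a QTM $M$ *algebraic* if all its amplitudes are algebraic numbers. Let $d_M$ be the degree of the field they generate, and let $K(M)$ be the classical prefix complexity of a description of $M$. Put
$$c_M:=K(M)+\lceil\log d_M\rceil+3 .$$

**Theorem I.1 (Perfectly Universal QTM).** *There is a QTM $\mathfrak U$ with amplitudes in $\{0,1,\pm1/\sqrt2,e^{i\pi/4}\}$ such that the following holds. For every algebraic QTM $M$, there are a bit string $s_M$ of length $c_M-1$ and isometries $E_n:\mathcal H_{\le n}\to\mathcal H_{n+c_M}$, $n\ge0$, with these properties.*

*(a) For every input $\sigma$ of length at most $n$, the machine $\mathfrak U$ halts on $E_n\sigma E_n^*$ if and only if $M$ halts on $\sigma$. In that case,*
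$$\mathfrak U(E_n\sigma E_n^*)=M(\sigma).$$

*(b) The matrix $E_n$ can be computed to any accuracy from $s_M$ and $n$, and*
$$\big\|E_n-|s_M\rangle\otimes J_n\big\|\le2^{-n}.$$

By (b), the encoding is almost Turing's: a description, followed by the input. The small correction compensates exactly for the difference between the two sets of amplitudes, however long the computation runs.

**Theorem I.2 (Invariance).** *For every algebraic QTM $M$, every $\delta\ge0$ and every qubit string $\rho$,*
$$QC^\delta_{\mathfrak U}(\rho)\le QC^\delta_M(\rho)+c_M .$$
*The same holds with $\mathfrak U$ replaced by a QTM $\mathfrak U_0$ with amplitudes in $\{0,1,\pm\frac12\}$.*

One transcendental number destroys invariance, even if the would-be universal machine may use that number too. Let $\tilde{\mathbb C}$ be the field of polynomial-time computable complex numbers, which are the amplitudes admitted in [2], [3].

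**Theorem I.3 (Transcendental Amplitudes).** *Let $x\in\tilde{\mathbb C}$ be real and transcendental, and let $U$ be any QTM. There is a QTM $M$ with amplitudes in $\mathbb Q(x)$ such that, for every $\delta\in[0,1)$ and $m\ge1$, some pure qubit string $\rho$ satisfies*
$$QC^\delta_M(\rho)\le m\qquad\text{and}\qquad QC^\delta_U(\rho)\ge2^m .$$

In particular, the condition $\delta<\Delta$ in (1) cannot be dropped for general QTMs.

**Corollary I.4 (Classification).** *Let $F\subset\tilde{\mathbb C}$ be a field closed under complex conjugation, and let $\delta\in[0,1)$. Call a QTM $U$ optimal if $QC^\delta_U\le QC^\delta_M+O_M(1)$ for every QTM $M$ with amplitudes in $F$. If $F$ is algebraic over $\mathbb Q$, then some QTM with amplitudes in $F$ is optimal. Otherwise no QTM is optimal, whatever its amplitudes.*

For pure states, the invariant quantity can be described without quantum machines. Call a subspace *rational* if it is spanned over $\mathbb C$ by finitely many finitely supported vectors with rational coordinates.

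**Theorem I.5 (Formula for Zero-Error Complexity).** *For pure qubit strings $\varphi$ of finite length, $QC^0_{\mathfrak U}(\varphi)$ equals, up to an additive constant,*
$$S(\varphi):=\min\{m\mid \varphi\in W\text{ for a rational }W\text{ with }K(W|m)+\log\dim W\le m\}.$$

This is an exact version of Gács's principle [13] that simple states lie near simple subspaces of low dimension.

Section IV-B shows that the perturbation in Theorem I.1(b) and the term $\log d_M$ are both necessary. It also shows that polynomial slowdown is impossible unless $\mathsf{NE}\subseteq\mathsf{BQE}$.

### E. Ideas of Proof

We start from Müller's observation that inputs with different halting times lie in orthogonal subspaces. Hence, with constantly many additional qubits, every halting space can be given a block of the input space whose dimension is a constant multiple of its own.

In [3], the universal machine recovers the original input from that block and then simulates $M$. Both steps are approximate. Our machine passes directly from the block to the *final* state of $M$. The construction has three steps.

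1. The final states for a given halting time form a subspace defined over a number field. Enlarging its dimension by the factor $d_M$ makes it rational.
2. After a further enlargement by the factor 4, it has an orthonormal basis whose denominators are powers of two. A fixed gate set can produce this basis exactly. This is the central step (Lemmas III.1 and III.2).
3. The blocks are rotated, one after another, until they nearly contain the original halting spaces. This gives the encoding $E_n$.

The last step uses two further ideas from [3]: halting tests by exactly implementable projectors, and a convergent product of small corrections.

For Theorem I.3, we reduce modulo a prime in such a way that all amplitudes of $U$ become algebraic, while a rotation used by $M$ stays transcendental. The coordinates of an output of $M$ then have many linearly independent residues, and $U$ can obtain these only from its input.

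## II. Mathematical Framework and Formalism

Logarithms are binary, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\rho-\sigma\|_{\rm Tr}=\frac12{\rm Tr}|\rho-\sigma|$. Coordinates always refer to the basis of classical strings or classical configurations.

### A. Qubit Strings and Quantum Turing Machines

We follow [3]. A *qubit string* $\sigma$ is a density operator on $\mathcal H_*=\bigoplus_{n\ge0}\mathcal H_n$. Its length $\ell(\sigma)$ is the least $n$ such that its support lies in $\mathcal H_{\le n}$. Inputs have finite length, and unit vectors are identified with pure qubit strings.

A QTM has a finite control, one head, and a two-way infinite tape with an input track and an output track. Its amplitudes lie in $\tilde{\mathbb C}$, and its time evolution is unitary. The output alphabet is $\{0,1,\#\}$, where $\#$ is the blank. As in [2], we allow additional work symbols on the input track. The machines of [3], which have none, are a special case.

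Let $V_M^t$ be the isometry that maps an input vector to the state of the whole machine after $t$ steps. Each of its columns has finitely many nonzero entries, and each entry is an integer polynomial in the amplitudes. Let $\Pi$ project onto the configurations whose control is in the final state. The *halting spaces* are
$$\mathcal L_M^{(n)}(t):=\{\psi\in\mathcal H_{\le n}\mid \Pi V_M^t\psi=V_M^t\psi,\ \ \Pi V_M^s\psi=0\text{ for }s<t\}.\tag{2}$$
An input of length at most $n$ is *$t$-halting* if its support lies in $\mathcal L_M^{(n)}(t)$.

A $t$-halting vector is orthogonal to every $\psi'$ with $\Pi V_M^t\psi'=0$. Hence the halting spaces are mutually orthogonal, and
$$\sum_t\dim\mathcal L_M^{(n)}(t)\le\dim\mathcal H_{\le n}<2^{n+1}.\tag{3}$$

The output is read as in [3]. Each classical content of the output track is identified with a pair. The first member is the bit string that starts at cell 0 and ends before the next blank. The second is a label, which has a fixed value if the rest of the track is blank. We take this labelling to be computable. Everything except the string is traced out. Thus, after relabelling its basis, the state space of the machine is $\mathcal H_*\otimes\mathcal H_{\rm rest}$, and
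$$M(\sigma)={\rm Tr}_{\rm rest}\big(V_M^t\,\sigma\,(V_M^t)^*\big)$$
for $t$-halting $\sigma$. This depends only on the state of the output track. If the output is a pure state $\varphi$, then every unit vector $\psi$ in the support of $\sigma$ satisfies
$$V_M^t\psi=\varphi\otimes g\tag{4}$$
for some finitely supported $g\neq0$.

### B. Programs and Exact Gates

We specify machines by lists of instructions. These act on the output track and on qubits numbered $0,1,2,\dots$. Initially, qubits $1,\dots,m$ hold the input and all others are in state $|0\rangle$. There are three kinds of instructions.

- *Gate:* apply a gate from a fixed finite set, with entries in $\tilde{\mathbb C}$, to specified qubits.
- *Exchange:* swap the symbol in a specified output cell with the symbol coded in two specified qubits. The code is $00=\#$, $10=0$, $11=1$. Nothing happens on $01$.
- *Test:* stop if qubit 0 has the value 1.

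**Lemma II.1 (Programming).** *Suppose a classical algorithm, given $m$, enumerates a finite or infinite list of instructions. Then there are a QTM, whose amplitudes are $0$, $1$ and entries of the gates, and for each $m$ times $\tau_1<\tau_2<\dots$, one for each test, such that the following holds for $\psi\in\mathcal H_m$.*

*(a) If qubit 0 is exactly $|0\rangle$ at the first $j-1$ tests and exactly $|1\rangle$ at test $j$, then $\psi$ is $\tau_j$-halting. The output track is then in the state produced by the instructions.*

*(b) If qubit 0 is exactly $|0\rangle$ at all tests, then the final state has probability zero at all times.*

*Moreover, $\tau_j$ is polynomial in $m$ and in the time the algorithm needs to list test $j$, with addresses written in unary.*

This is standard reversible programming; the proof is in the Appendix.

Call a matrix *dyadic* if its entries lie in $\mathbb Z[1/2]$, and *exact* if they lie in $\mathbb Z[1/\sqrt2,i]$. Let $H$ be the Hadamard gate and $T={\rm diag}(1,e^{i\pi/4})$. We use three known facts.

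- **(F1)** Every exact unitary on qubits is implemented without error by a circuit over $\Gamma=\{H,T,{\rm CNOT}\}$, using one ancilla that starts and ends in $|0\rangle$ [8].
- **(F2)** The same holds for dyadic unitaries and $\Gamma_0=\{{\rm NOT},{\rm CNOT},{\rm Toffoli},H\otimes H\}$ [9, Cor. 5.6].
- **(F3)** For every $N$, the closure of the group of exact $N\times N$ unitaries contains $SU(N)$.

The circuits in (F1) and (F2) can be found by enumeration. For (F3), recall that $H$ and $T$ generate a dense subgroup of $U(2)$ up to phases [15, Sec. 4.5.3]. Commutators remove the phases and give $SU(2)$, and the two-level copies of $SU(2)$ generate $SU(N)$.

### C. Quantum Kolmogorov Complexity

For $\delta\geq 0$ we set
$$QC_M^\delta(\rho):=\min\{\ell(\sigma)\mid M\text{ halts on }\sigma,\ \|M(\sigma)-\rho\|_{\rm Tr}\le\delta\},$$
with $\min\emptyset=\infty$. In [3] the inequality is strict. For $\delta>0$, our proofs cover both conventions.

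The symbol $K$ denotes classical prefix complexity [16]. A rational subspace is described by its reduced echelon basis. An algebraic QTM is described by its transition table, with each amplitude given by its minimal polynomial and an isolating rectangle.

Arithmetic with algebraic numbers is effective. From a description of $M$ one can therefore compute $d_M$ and a generator of the field of amplitudes. One can also decide whether a table defines a QTM, since unitarity amounts to finitely many polynomial equations in the amplitudes and their conjugates [2].

## III. Construction of a Perfectly Universal QTM

### A. Compression of Rational Subspaces

The following argument adapts the proof of Witt's theorem by reflections. The difficulty is that we may divide only by powers of two. Completing a dyadic vector to a prescribed length by four squares is a device also used for approximate synthesis in [14].

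**Lemma III.1 (Compression of One Vector).** *Given $v\in\mathbb Q^N$, one can compute a dyadic orthogonal matrix $O$ of size $N+8$ such that $O(v\oplus0)$ vanishes outside the first four coordinates.*

**Proof.** We may assume that $v\ne0$ and, after scaling, that its entries are integers with greatest common divisor 1. Let $\nu=v\cdot v$.

First we find $v'\in\mathbb Z^4$ with $v'\cdot v'=\nu$ whose first entry is a power of two. Write $\nu=4^k\mu$ with $4\nmid\mu$. By Legendre's theorem, every positive integer congruent to 1 or 2 modulo 4 is a sum of three squares. Hence $\mu-1$ is a sum of three squares if $\mu=1$ or $\mu\equiv2,3\pmod4$, and $\mu-4$ is one in the remaining case. Multiplying the resulting vector by $2^k$ gives $v'$.

By Bézout's identity, there is a dyadic vector $u$ with $u\cdot v=1$. For an integer $\gamma$, the map
$$x\mapsto x+(\gamma-x\cdot v)u$$
is a continuous surjection onto the hyperplane $\{x\cdot v=\gamma\}$, and it preserves dyadic vectors. So dyadic vectors are dense in this hyperplane. The same holds for $v'$, because the inverse of its first entry is dyadic.

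Let $q$ be the power of two with $\nu/2<q\le\nu$, and put $\gamma=\nu-q$. Both hyperplanes have squared distance $\gamma^2/\nu<\nu/4$ from the origin. Thus there are dyadic vectors $x,x'$ with
$$x\cdot v=x'\cdot v'=\gamma,\qquad \|x\|^2+\|x'\|^2<\nu .$$
The difference $\nu-\|x\|^2-\|x'\|^2$ is a positive integer divided by a power of 4. By Lagrange's four-square theorem, it equals $\|y\|^2$ for a dyadic $y\in\mathbb R^4$.

In $\mathbb R^N\oplus\mathbb R^4\oplus\mathbb R^4$, consider
$$a=(v,0,0),\qquad b=(x,x',y),\qquad a'=(0,v',0).$$
All three vectors have squared norm $\nu$, and $a\cdot b=a'\cdot b=\gamma$. Therefore $\|a-b\|^2=\|a'-b\|^2=2q$. The reflections
$$\mathbf 1-\frac{(a-b)(a-b)^{\mathsf T}}{q}\qquad\text{and}\qquad \mathbf 1-\frac{(a'-b)(a'-b)^{\mathsf T}}{q}$$
are dyadic. The first maps $a$ to $b$, and the second maps $b$ to $a'$. Their product, followed by a permutation of coordinates, is the required matrix. All choices can be made by exhaustive search. $\square$

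**Lemma III.2 (Compression of Subspaces).** *Given $v_1,\dots,v_r\in\mathbb Q^N$, one can compute a dyadic orthogonal matrix $O$ of size $N+8r$ such that every $O(v_j\oplus0)$ vanishes outside the first $4r$ coordinates.*

**Proof.** We use induction on $r$; the case $r=0$ is trivial. Let $O'$ work for $v_1,\dots,v_{r-1}$. Write $O'(v_r\oplus0)=(a,b)$, where $a$ consists of the first $4(r-1)$ coordinates. Lemma III.1, applied to the rational vector $b$, gives a matrix $O''$. Take
$$O=(\mathbf 1_{4(r-1)}\oplus O'')(O'\oplus\mathbf 1_8).\qquad\square$$

Together with (F2), the case $r=1$ gives the two-qubit description of $|\varphi\rangle^{\otimes N}$ mentioned in Section I-A.

### B. Exact Decompression

Let $\mathcal X=\mathcal H_{\mathbf O}\otimes\ell^2$, where $\mathcal H_{\mathbf O}$ is the state space of the output track. By numbering the configurations of control, head and input track, we identify the state space of any QTM with $\mathcal X$.

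**Lemma III.3 (Decompression Stage).** *Let $W\subset\mathcal X$ be spanned by $r$ given finitely supported rational vectors. Let $\mathcal B\subset\mathcal H_m$ be spanned by $4r$ given distinct classical strings. One can compute a dyadic matrix that restricts to an isometry $C:W\to\mathcal B$.*

*Given also an exact unitary $Q$ on $\mathcal H_m$, one can compute a finite list of instructions over $\Gamma$, called a* stage, *which ends with its only test. Start the stage with $\psi$ on the input qubits, all other qubits in $|0\rangle$, and a blank output track.*

*(a) If $\psi\perp Q\mathcal B$, then the state is unchanged and the test does not stop.*

*(b) If $\psi=QCw$ for a unit vector $w\in W$, then the test stops with certainty, and the output track is in the state ${\rm Tr}_{\ell^2}|w\rangle\langle w|$.*

*If $Q=\mathbf 1$, the gates can be taken from $\Gamma_0$.*

**Proof.** The given vectors involve a finite number $N$ of basis vectors of $\mathcal X$. Take $O$ from Lemma III.2. Define $Cw$ by using the first $4r$ coordinates of $O(w\oplus0)$ as the coefficients of the given strings $b_1,\dots,b_{4r}$. The other coordinates vanish for $w\in W$, so $C$ is isometric on $W$.

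The $N$ basis vectors are blank outside a common finite set of output cells. Give each of them a code word of $k$ bits, consisting of two bits for each of these cells and the $\ell^2$-index in binary. Choose $k$ so large that $8r$ further words are available for the added coordinates. Write $\hat w\in\mathcal H_k$ for $w$ in this coding.

Define a dyadic unitary $D$ on $\mathcal H_m\otimes\mathcal H_k$ as follows. First permute the basis so that $|b_j\rangle|0^k\rangle$ becomes $|0^m\rangle$ followed by the code word of coordinate $j$. Then apply $O^{\mathsf T}$ on the span of the code words, and the identity on its complement. We get
$$D(Cw\otimes|0^k\rangle)=|0^m\rangle\otimes\hat w\qquad(w\in W).$$

The projector $P$ onto $Q\mathcal B$ is exact. The stage has four steps.

1. Apply ${\rm NOT}\otimes P+\mathbf 1\otimes(\mathbf 1-P)$ to qubit 0 and the input qubits.
2. Controlled by qubit 0, apply $D(Q^*\otimes\mathbf 1)$ to the input qubits and $k$ further qubits.
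3. Exchange the coded cells with the corresponding output cells.
4. Test.

Steps 1 and 2 are exact unitaries, and they are dyadic if $Q=\mathbf 1$. So (F1) or (F2) applies. In case (a) these two steps do nothing, and step 3 exchanges blanks with blanks. In case (b), qubit 0 becomes $|1\rangle$, step 2 creates $\hat w$, and step 3 moves its output part to the tape. $\square$

### C. Alignment with the Halting Spaces

Fix an algebraic QTM $M$ and a length $n$. Write
$$d=d_M,\qquad a=\lceil\log d\rceil+2,\qquad \mathcal L_t=\mathcal L_M^{(n)}(t),\qquad h_t=\dim\mathcal L_t .$$
All objects indexed by $t$ in this subsection are computable from $n$, $t$ and the description of $M$.

Let $\mathbb Q(\alpha)$ be the field of amplitudes. By (2), $\mathcal L_t$ is the kernel of a finite matrix over this field. Gaussian elimination gives a basis with coordinates in $\mathbb Q(\alpha)$. The image of each basis vector under $V_M^t$ has the form $\sum_{k<d}\alpha^kv_k$ with rational vectors $v_k$. Hence
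$$V_M^t\mathcal L_t\subset W_t,$$
where $W_t\subset\mathcal X$ is spanned by $dh_t$ rational vectors.

Let $\mathcal P=\mathcal H_a\otimes\mathcal H_{n+1}$. For $t=1,2,\dots$, let $\mathcal B_t\subset\mathcal P$ be spanned by the first $4dh_t$ classical strings not used before. By (3),
$$\sum_t4dh_t<2^{a+n+1}=\dim\mathcal P,\tag{5}$$
so the strings are never exhausted. Let $C_t:W_t\to\mathcal B_t$ be the isometry from Lemma III.3.

Since $\dim\mathcal B_t\le2^ah_t$, there is an isometry $G_t:\mathcal B_t\to\mathcal H_a\otimes J_n\mathcal L_t$ with
$$G_tC_tV_M^t\psi=|0^a\rangle\otimes J_n\psi\qquad(\psi\in\mathcal L_t).\tag{6}$$
The Gram–Schmidt procedure gives such a $G_t$ with algebraic entries. The ranges of the $G_t$ are mutually orthogonal.

In general, $G_t$ is not exact. The next lemma makes all $G_t$ exact by one small rotation.

**Lemma III.4 (Alignment).** *One can compute exact unitaries $Q_1,Q_2,\dots$ on $\mathcal P$, and approximate to any accuracy a unitary $R$ on $\mathcal P$, such that $\|R-\mathbf 1\|\le2^{-n}$ and*
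$$RG_t=Q_t\quad\text{on }\mathcal B_t\text{, for every }t.$$

**Proof.** Put $Q_0=R_0=\mathbf 1$. We construct exact unitaries $Q_t$, and unitaries $R_t$ with algebraic entries, such that
$$R_tG_s=Q_t=Q_s\ \text{ on }\mathcal B_s\quad(1\le s\le t),\qquad \|R_t-R_{t-1}\|\le2^{-n-t}.\tag{7}$$

Suppose this has been done up to $t-1$. The map
$$Q_{t-1}^*R_{t-1}(G_1\oplus\dots\oplus G_t)$$
is an isometry from $\mathcal B_1\oplus\dots\oplus\mathcal B_t$ into $\mathcal P$. By (7), it is the identity on $\mathcal B_{<t}:=\bigoplus_{s<t}\mathcal B_s$. By (5), its domain is a proper subspace of $\mathcal P$. We can therefore extend it to a unitary $Z$ on $\mathcal P$ with algebraic entries and determinant 1.

The complement of $\mathcal B_{<t}$ is spanned by classical strings, and $Z$ acts on it with determinant 1. By (F3), a search finds an exact unitary $Y$ that is the identity on $\mathcal B_{<t}$ and satisfies $\|Y-Z\|<2^{-n-t}$. Set
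$$Q_t=Q_{t-1}Y,\qquad R_t=Q_tZ^*Q_{t-1}^*R_{t-1}.$$
On $\mathcal B_s$ with $s\le t$, we have $R_tG_s=Q_tZ^*Z=Q_t$. On $\mathcal B_{<t}$, we have $Q_t=Q_{t-1}$. Finally, $\|R_t-R_{t-1}\|=\|YZ^*-\mathbf 1\|<2^{-n-t}$. This proves (7).

The limit $R=\lim_tR_t$ satisfies $\|R-R_t\|\le2^{-n-t}$ for all $t\ge0$, and it has the stated properties. $\square$

### D. Proof of the Perfect Universality Property

**Proof of Theorem I.1.** We define $\mathfrak U$ by Lemma II.1, with gate set $\Gamma$. Given the input length $m$, the classical algorithm runs all programs $e$ of the reference prefix machine in parallel.

Suppose $e$ prints a description of an algebraic QTM $M$, and suppose $n:=m-\ell(e)-a-1\ge0$, where $a=\lceil\log d_M\rceil+2$. Then, for $t=1,2,\dots$, the algorithm computes the objects of Section III-C. It issues the stage of Lemma III.3 for the subspace $W_t$, the block $|e\rangle\otimes\mathcal B_t$, and the unitary $\mathbf 1\otimes Q_t$. Call this stage $(e,t)$. The stages for different programs are interleaved, so that each is issued exactly once.

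Now fix $M$, and let $e$ be a shortest program for it. Put $s_M=e0^a$ and
$$E_n\psi:=|e\rangle\otimes R\big(|0^a\rangle\otimes J_n\psi\big).$$
This is an isometry into $\mathcal H_{n+c_M}$. Lemma III.4 gives (b).

To prove (a), we follow the stages on the input $E_n\psi$. No halting program is a prefix of another, so the stages $(e',t)$ with $e'\ne e$ do nothing. Further,
$$Q_t\mathcal B_t=RG_t\mathcal B_t\subset R(\mathcal H_a\otimes J_n\mathcal L_t).$$
Hence stage $(e,t)$ does nothing if $\psi\perp\mathcal L_t$. If $\psi\in\mathcal L_t$, then (6) gives
$$E_n\psi=|e\rangle\otimes Q_tC_tV_M^t\psi .$$
In this case all earlier stages leave the state unchanged, and stage $(e,t)$ stops with certainty, at a time $\tau(t)$ independent of $\psi$. By Lemma III.3(b), the output track of $\mathfrak U$ is then in exactly the same state as that of $M$ at time $t$. By linearity, $\mathfrak U(E_n\sigma E_n^*)=M(\sigma)$ for every $\sigma$ supported in $\mathcal L_t$.

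Conversely, suppose that $\mathfrak U$ halts on $E_n\sigma E_n^*$ at time $\tau$. Let $\mathcal L_\infty$ be the orthogonal complement of all $\mathcal L_t$ in $\mathcal H_{\le n}$. By Lemma II.1(b), vectors in $E_n\mathcal L_\infty$ never give weight to the final state. So the support of $E_n\sigma E_n^*$ is orthogonal to $E_n\mathcal L_\infty$. It is also orthogonal to $E_n\mathcal L_t$ whenever $\tau(t)\ne\tau$. Since the times $\tau(t)$ are distinct, $\sigma$ is supported in a single $\mathcal L_t$. Thus $M$ halts on $\sigma$. $\square$

**Proof of Theorem I.2.** For $\mathfrak U$, apply Theorem I.1(a) to a shortest input of $M$.

Define $\mathfrak U_0$ in the same way, with every $Q_t$ replaced by $\mathbf 1$ and with gate set $\Gamma_0$. The blocks $\mathcal B_t$ are mutually orthogonal. So for $\psi\in\mathcal L_t$, the input $|e\rangle\otimes C_tV_M^t\psi$ makes $\mathfrak U_0$ stop at stage $(e,t)$ with output $M(\psi)$. This input has length $n+c_M$. Mixed inputs follow by linearity. $\square$

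**Remark III.5.** Müller's inequality (1) also holds for $\mathfrak U$, against machines $M$ with arbitrary amplitudes in $\tilde{\mathbb C}$. Fix a rational $\eta$ with $0<\eta\le\min(1,\Delta-\delta)$. Let $A_t$ be the map on $\mathcal H_{\le n}$ that runs $M$ for $t$ steps, applying $\Pi$ after the last step and $\mathbf 1-\Pi$ after each earlier one. Then $\sum_t{\rm Tr}A_t^*A_t<2^{n+1}$, and $A_t=V_M^t$ on the $t$-halting vectors.

Search for a rational subspace $W_t$, with projector $P_t$, such that
$$\|(\mathbf 1-P_t)A_t\|<\eta,\qquad\dim W_t<8\eta^{-2}\,{\rm Tr}A_t^*A_t+2^{-t}.$$
One exists: approximate the real and imaginary parts of the left singular vectors of $A_t$ with singular value above $\eta/2$. The dimensions add up to $O(2^n/\eta^2)$. Stages for the $W_t$, with orthogonal blocks and $Q=\mathbf 1$, therefore define an algebraic QTM that approximates the outputs of $M$ within $\eta$ at constant overhead. Theorem I.2 applies to this machine.

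### E. A Machine-Free Formula

**Proof of Theorem I.5.** For the upper bound, define a QTM as follows. On inputs of length $m+2$, it runs all prefix programs $e$ with condition $m$. Whenever $e$ prints a nonzero rational subspace $W\subset\mathcal H_*$ with $\ell(e)+\log\dim W\le m$, it issues a stage for $W$, written on an otherwise blank output track. The stage has $Q=\mathbf 1$, and its block is spanned by $4\dim W$ strings that begin with $e$. There are enough such strings, and different programs get orthogonal blocks. This algebraic QTM outputs $\varphi$ on an input of length $S(\varphi)+2$. Now apply Theorem I.2.

For the lower bound, Theorem I.2 allows us to use $\mathfrak U_0$ in place of $\mathfrak U$. Let $n=QC^0_{\mathfrak U_0}(\varphi)$, and let $\mathcal L_t\subset\mathcal H_{\le n}$ be the halting spaces of $\mathfrak U_0$, of dimensions $h_t$. Define
$$\Phi_t:=\{u\in\mathcal H_*\mid u\otimes g\in V_{\mathfrak U_0}^t\mathcal L_t\text{ for some }g\ne0\}.$$
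By (4), $\varphi$ lies in some $\Phi_t$.

If vectors $u_j$ are linearly independent and all $g_j\ne0$, then the vectors $u_j\otimes g_j$ are linearly independent. So the span of $\Phi_t$ has dimension at most $h_t$.

The space $V_{\mathfrak U_0}^t\mathcal L_t$ is rational. Hence $\Phi_t$ and its span are invariant under every field automorphism of $\mathbb C$, applied to the coordinates. The reduced echelon basis of the span is then fixed by all automorphisms, so it is rational.

Whether a given rational subspace contains $\Phi_t$ is a first-order statement about finitely many complex variables, and is therefore decidable. Thus, given $n$ and $t$, a search finds a rational $W_t\supset\Phi_t$ with $\dim W_t\le h_t$.

By (3), the computable weights $h_t2^{-n-1}$ sum to at most 1. The classical coding theorem [16] gives $K(W_t|n)\le n-\log h_t+O(1)$ whenever $h_t>0$. Hence $\varphi$ lies in a rational $W$ with
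$$K(W|n)+\log\dim W\le n+O(1).$$
Changing the condition from $n$ to $n+c$ costs $O(\log c)$ bits. For a sufficiently large constant $c$, it follows that $S(\varphi)\le n+c$. $\square$

## IV. Limits of Perfect Universality

### A. Transcendental Amplitudes

Let $U$ be any QTM, and let $x$ be a real transcendental number. Apply Lemma A.1 to the amplitudes of $U$ and their complex conjugates. It gives an odd prime $p$, a real number $y\in\mathbb Q(x)$, and a non-archimedean absolute value $|\cdot|_*$ on $\mathbb C$ that extends the $p$-adic one.

Let $\mathcal O$ be the ring of numbers with $|u|_*\le1$. Write $[u]$ for the residue of $u\in\mathcal O$ modulo the numbers of absolute value less than 1. The residues form a field of characteristic $p$. Let $\kappa$ be its subfield of elements that are algebraic over $\mathbb F_p$. Lemma A.1 guarantees the following.

- All entries of $V_U^t$ and $(V_U^t)^*$ lie in $\mathcal O$ and have residues in $\kappa$.
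- We have $y\in\mathcal O$, and $[y]$ is transcendental over $\kappa$.

**Lemma IV.1 (Residue Bound).** *Suppose $U$ outputs a pure state $\varphi$ on an input of length at most $n$, and all coordinates $\varphi_w$ lie in $\mathcal O$. Then the residues $[\varphi_w]$ span a $\kappa$-vector space of dimension less than $2^{n+1}$.*

**Proof.** By (4), $V\psi=\varphi\otimes g$ with $V=V_U^t$ and $\psi\in\mathcal H_{\le n}$. Let $g_l$ be a coordinate of $g$ for which $|g_l|_*$ is largest. After dividing $\psi$ and $g$ by it, all coordinates of $g$ lie in $\mathcal O$, and $g_l=1$.

Since $V$ is an isometry, $\psi=V^*(\varphi\otimes g)$. So the coordinates of $\psi$ lie in $\mathcal O$ as well. We may therefore take residues in row $(w,l)$ of the equation $V\psi=\varphi\otimes g$:
$$[\varphi_w]=\sum_{\ell(s)\le n}[V_{(w,l),s}]\,[\psi_s].$$
The coefficients lie in $\kappa$, and there are $2^{n+1}-1$ residues $[\psi_s]$. $\square$

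We apply this lemma to the product states
$$\varphi_{N,\theta}:=\bigotimes_{j=0}^{N-1}\big(\cos(2^j\theta)|0\rangle+\sin(2^j\theta)|1\rangle\big).$$
Let $z=e^{i\theta}$. For all signs $\varepsilon_j=\pm1$,
$$\prod_{j=0}^{N-1}\big(\cos(2^j\theta)+i\varepsilon_j\sin(2^j\theta)\big)=z^{\sum_j\varepsilon_j2^j}.\tag{8}$$
The left side is a $\mathbb Z[i]$-linear combination of the coordinates of $\varphi_{N,\theta}$. The exponents on the right are the $2^N$ odd integers of modulus less than $2^N$.

**Proof of Theorem I.3.** Choose $\theta$ such that
$$z=\frac{y+i}{y-i},\qquad\text{that is,}\qquad\cos\theta=\frac{y^2-1}{y^2+1},\quad\sin\theta=\frac{2y}{y^2+1}.$$
The rotation by $\theta$ has entries in $\mathbb Q(x)$. With this gate and NOT, Lemma II.1 gives a QTM $M$ that outputs $\varphi:=\varphi_{N,\theta}$, where $N=2^m$, on every input in $\mathcal H_m$.

*The case $\delta=0$.* We have $i\in\mathcal O$ and $[i]\in\kappa$. So $y\pm i$ and $z$ are units of $\mathcal O$. Since $p$ is odd, 2 is a unit too. Thus all coordinates of $\varphi$ lie in $\mathcal O$.

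The identity $(z-1)(y-i)=2i$ shows that $[z]$ is transcendental over $\kappa$, because $[y]$ is. Its powers are therefore linearly independent over $\kappa$. By (8), the residues of the coordinates of $\varphi$ span a space of dimension $2^N$. If $U$ outputs $\varphi$ on an input of length $n$, Lemma IV.1 gives $2^N<2^{n+1}$. Hence $QC_U^0(\varphi)\ge N$.

*The case $0<\delta<1$.* Let $\mathcal S$ be the set of outputs of $U$ on inputs of length less than $N$. We have just shown that $\varphi\notin\mathcal S$. By (3), only finitely many halting times occur for these inputs. So $\mathcal S$ is compact, and the lengths of its elements are bounded. Choose a classical string $w$ longer than this bound and longer than $N$. Let $\rho_\beta$ be the pure state
$$\cos\beta\,|\varphi\rangle+\sin\beta\,|w\rangle,\qquad0<\beta<\pi/2 .$$
Its trace distance from $\varphi$ is $\sin\beta$.

First take $\sin\beta=\delta$. Let $v\in{\rm span}\{\varphi,w\}$ be a unit eigenvector of $\rho_\beta-|\varphi\rangle\langle\varphi|$ with eigenvalue $\delta$. The expectation of this operator in the state $w$ is $\delta^2\ne\delta$, so $\langle v|\varphi\rangle\ne0$. For every $\omega\in\mathcal S$,
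$$\langle v|\omega|v\rangle=|\langle v|\varphi\rangle|^2\langle\varphi|\omega|\varphi\rangle<|\langle v|\varphi\rangle|^2 ,$$
and therefore
$$\|\rho_\beta-\omega\|_{\rm Tr}\ge\langle v|(\rho_\beta-\omega)|v\rangle>\delta .$$
By compactness, all of $\mathcal S$ remains at distance greater than $\delta$ when $\beta$ is decreased slightly. The distance from $\varphi$ then drops below $\delta$. For this $\beta$ we have $QC_M^\delta(\rho_\beta)\le m$ and $QC_U^\delta(\rho_\beta)\ge N$. $\square$

**Proof of Corollary I.4.** If $F$ is algebraic, then $\mathfrak U_0$ is optimal, and its amplitudes lie in $\mathbb Q\subset F$. Otherwise, let $u\in F$ be transcendental. It is a root of $X^2-(u+\bar u)X+u\bar u$. So one of the real numbers $u+\bar u,\ u\bar u\in F$ is transcendental, and Theorem I.3 applies. $\square$

### B. The Encoding, the Overhead, and the Running Time

The perturbation in Theorem I.1(b) cannot be removed, even if the classical description $s_M$ is replaced by an arbitrary quantum state.

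**Proposition IV.2 (No Fixed Program State).** *For every QTM $U$, there is a QTM $M$ with rational amplitudes and the following property. For every $c$ and every state $\chi$ on $\mathcal H_c$, some output of $M$ on a classical input is not of the form $U(\chi\otimes|s\rangle\langle s|)$ with a classical string $s$.*

**Proof.** Take $p$ and $|\cdot|_*$ as in Section IV-A, with $x=\pi$. Every matrix entry of $U(\chi\otimes|s\rangle\langle s|)$ is an $\mathcal O$-linear combination of entries of $\chi$. Its absolute value $|\cdot|_*$ is therefore bounded independently of $s$.

On $\lceil\log p\rceil$ qubits, let $u$ be the sum of the first $p$ basis vectors. The gate $\mathbf 1-\frac2puu^{\mathsf T}$ is rational and orthogonal. On inputs of length $m$, let $M$ output $m$ copies of the first column of this gate. This output has the matrix entry $(1-2/p)^{2m}$, whose absolute value $|\cdot|_*$ is $p^{2m}$. $\square$

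The term $\log d_M$ in the overhead cannot be absorbed into $K(M)$.

**Proposition IV.3 (Cost of the Degree).** *There are algebraic QTMs $M_N$, with $d_{M_N}=2^N$ and $K(M_N)=O(\log N)$, and pure states $\varphi_N$ such that*
$$QC^0_{M_N}(\varphi_N)=0,\qquad QC^0_{\mathfrak U}(\varphi_N)\ge N-O(1).$$

**Proof.** Let $\theta=\pi/2^{N+1}$. Then $z=e^{i\theta}$ has degree $2^{N+1}$, and $\cos\theta,\sin\theta$ generate the real subfield of $\mathbb Q(z)$, of degree $2^N$. Let $M_N$ use NOT and the rotation by $\theta$ to output $\varphi_N:=\varphi_{N,\theta}$ on the empty input.

Suppose $\varphi_N$ lies in a rational subspace $W$. Then its coordinates are rational combinations of $\dim W$ complex numbers. So the numbers (8) span a $\mathbb Q$-vector space of dimension at most $2\dim W$. They are linearly independent over $\mathbb Q$, because their exponents differ by less than the degree of $z$. Hence $\dim W\ge2^{N-1}$, and Theorem I.5 gives the claim. $\square$

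Finally, our machine is slow, and this is probably unavoidable. Let $\mathsf{NE}$ and $\mathsf{BQE}$ denote nondeterministic and bounded-error quantum time $2^{O(n)}$. The next proof uses the known computational power of non-unitary gates [19]. Here such gates arise as Galois conjugates of unitary ones.

**Proposition IV.4 (Efficiency).** *Suppose a QTM $U$ has the following property. For every algebraic QTM $M$, there are a constant $c$ and a polynomial $q$ such that every output of $M$, obtained at time $t$ from an input of length $n$, is also an output of $U$, obtained within $q(n+t)$ steps from an input of length at most $n+c$. Then $\mathsf{NE}\subseteq\mathsf{BQE}$.*

**Proof.** Let $F$ be the field generated by $i$ and the amplitudes of $U$. It is finitely generated, so its algebraic elements form a number field. For a prime $p$ that is unramified in this number field, $X^3-p$ has no root in $F$ and is thus irreducible over $F$. Let $b$ be its real root. There is an automorphism $\gamma$ of $\mathbb C$ that fixes $F$ and maps $b$ to $e^{2\pi i/3}b$.

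The number $z=(b+i)/(b-i)$ has modulus 1. But $|\gamma(z)|>1$, because $\gamma(b)$ lies in the upper half-plane. Fix an integer $k$ with $|\gamma(z)|^{2k}\ge2$.

Consider a language in $\mathsf{NE}$. Its instances $s$ of length $n$ have witnesses $w\in\{0,1\}^r$, where $r=2^{O(n)}$. Let $f_s(w)\in\{0,1\}$ be the verdict of the verifier. Using the gate ${\rm diag}(1,z)$, an algebraic QTM on input $s$ outputs
$$\varphi=2^{-r/2}\sum_wz^{krf_s(w)}|w\rangle$$
in time $2^{O(n)}$.

By assumption and (4), $V_U^t\psi=\varphi\otimes g$ for some $t\le2^{O(n)}$ and some unit vector $\psi\in\mathcal H_{\le n+c}$. Applying $\gamma$ to all coordinates gives
$$V_U^t\gamma(\psi)=\gamma(\varphi)\otimes\gamma(g).$$
In $\gamma(\varphi)$, each witness has at least $2^r$ times the weight of each non-witness. So if a witness exists, running $U$ for $t$ steps on the normalized vector $\gamma(\psi)$ and measuring yields one with probability at least $1/2$.

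A uniformly random string of length at most $n+c$ represents the maximally mixed state on $\mathcal H_{\le n+c}$. On this input, the probability is therefore at least $2^{-n-c-2}$. Try every admissible $t$, repeat $O(2^n)$ times, and verify the results. This decides the language with bounded error in time $2^{O(n)}$. $\square$

## V. Summary and Perspectives

Under the strict halting condition, one QTM with Hadamard, $T$ and CNOT gates reproduces the input-output behaviour of all algebraic QTMs exactly, with constant overhead in length. For these machines, quantum Kolmogorov complexity needs neither an error tolerance nor an approximation scheme. For pure states it is given by the formula of Theorem I.5.

Among the conjugation-closed subfields of $\tilde{\mathbb C}$, the algebraic numbers form the largest one with this invariance property. They are therefore the natural answer to the question about amplitudes asked in [4]. For the full class of Bernstein–Vazirani machines, some loss of accuracy, as in Müller's theorem, is necessary.

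Two questions remain. Proposition IV.4 uses a field whose Galois conjugates destroy unitarity, so it does not decide whether rational machines can be simulated perfectly with polynomial slowdown. Also, we have measured inputs by their maximal length. It would be interesting to know whether Corollary I.4 holds for the average length studied in [11].

## Appendix

**Proof of Lemma II.1.** Divide the input track into a data track, a work track and a history track. The data track holds the qubits. Add to the finite control a fixed number of buffer qubits, initially in state $|0\rangle$.

A deterministic controller finds $m$ by locating the first blank data cell, and it runs the enumerating algorithm on the work track. To execute a gate or an exchange, it walks to the cells concerned, swaps their qubits into the buffer, applies the operation, and swaps them back. It allocates a new qubit by interchanging the symbols $\#$ and $0$ in an unused data cell. If the list of instructions ends, the controller runs on forever.

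Make the classical moves of the controller reversible by recording them on the history track, following Bennett [17] in the one-tape form of [2]. The slowdown is polynomial, and each control state is entered from only one direction. These moves never distinguish a data bit 0 from a data bit 1, and they do not depend on the buffer or the output track. Hence the head position, work track, history track and classical control state are the same for all $\psi\in\mathcal H_m$, and they do not become entangled with the data.

Each operation on the buffer and the scanned cell is inserted at its own control state. There the machine applies the operation, moves right into a new state, and moves left into another new state, from which the classical computation resumes. A test is inserted in the same way at the cell of qubit 0, except that the symbol 1 leads to the final state. The buffer is in its initial state at that moment.

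The transition table now maps one coordinate subspace of $\mathbb C^{\text{states}\times\text{symbols}}$ unitarily onto another. Complete it by a bijection between the remaining basis vectors. A step of the resulting machine consists of this local unitary, followed by a head move determined by the new state. So the time evolution is unitary.

Let $\tau_j$ be the time at which the common classical computation performs test $j$. The final state can be entered only at these times, and (a) and (b) follow. $\square$

**Lemma A.1 (Choice of an Absolute Value).** *Let $A\subset\mathbb C$ be finite, and let $x\in\mathbb R$ be transcendental. There are an odd prime $p$, a real $y\in\mathbb Q(x)$, and a non-archimedean absolute value $|\cdot|_*$ on $\mathbb C$ extending the $p$-adic one, with the following properties. Every $u\in A$ has $|u|_*\le1$ and a residue that is algebraic over $\mathbb F_p$. Moreover, $|y|_*=1$, and the residue of $y$ is transcendental over $\mathbb F_p$.*

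**Proof.** Extend $x_1=x$ to a transcendence basis $x_1,\dots,x_r$ of $\mathbb Q(A,x)$. Each $u\in A$ is a root of a nonzero polynomial with coefficients in $\mathbb Z[x_1,\dots,x_r]$. Let $f(x_1,\dots,x_r)$ be the product of the leading coefficients of these polynomials. Choose $b\in\mathbb Z^r$ with $f(b)\ne0$, and an odd prime $p$ that does not divide $f(b)$.

The numbers $y_j=(x_j-b_j)/p$ are algebraically independent. Give a rational polynomial in $y_1,\dots,y_r$ the largest $p$-adic absolute value of its coefficients. By Gauss's lemma, this defines a non-archimedean absolute value on $\mathbb Q(y_1,\dots,y_r)$. Extend it to $\mathbb C$, first over a transcendence basis by the same rule, and then to the algebraic closure [18, Ch. XII].

Put $y=y_1$. Every integer polynomial in $y$ that is nonzero modulo $p$ has absolute value 1. So the residue of $y$ is transcendental over $\mathbb F_p$.

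On the other hand, $x_j=b_j+py_j$ has the same residue as $b_j$. Thus each $u\in A$ is a root of a polynomial whose coefficients have absolute value at most 1 and residues in $\mathbb F_p$, and whose leading coefficient has absolute value 1. The ultrametric inequality gives $|u|_*\le1$. Reducing the polynomial shows that the residue of $u$ is algebraic over $\mathbb F_p$. $\square$
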